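\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\h}{\hspace*{0.2in}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Existence of Super-stable Matchings in Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random instance of the super-stable matching problem has $n$ men and $n$ women. Each agent has an arbitrary partial order on $n$ positions, which the other side fills uniformly at random, and each pair is acceptable with probability $\pi\ge 1/n$. The structure of the set of super-stable matchings is well understood, but this set may be empty. We show that a perfect super-stable matching exists with nearly the same probability as an event about $2n$ independent growing samples: for some $\sigma$, every woman's sample of density $\sigma$ and every man's sample of density $\pi/(n\sigma)$ has a greatest element. For fixed $0<\nu<1/2$, the error is $o(1)$, uniformly over all partial orders, if $\pi\le n^{-\nu}$. For larger $\pi$ there is one more error term, the probability that the event occurs at some $\sigma>n^{-\nu}$. For complete lists we deduce that the threshold density of random ties is $n^{-1/2}$ if both sides have the same density and $1/\log n$ if only one side has ties, and we find the limiting probability at the two-sided threshold. We also show that $(\frac12+o(1))\sqrt n\log n$ is the least height of partial orders for which a super-stable matching is likely with complete lists.
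\end{abstract}

\section{Introduction}
An instance of the super-stable matching problem with partially ordered preferences is a bipartite graph $G=(A\cup B,E)$ of men and women, in which every agent has a strict partial order on the other side. Two candidates may be incomparable because they are tied, or because the agent has never compared them. An edge outside a matching $M$ {\em blocks} $M$ unless one of its ends is matched and strictly prefers its partner to the other end. A matching with no blocking edge is {\em super-stable}. Such a matching remains stable however the missing comparisons are decided.

The notion is due to Irving \cite{irving}. Spieker \cite{spieker} and Manlove \cite{manlove} proved that the super-stable matchings form a distributive lattice. Hu and Garg \cite{hugarg} gave compact representations of this lattice for lists with ties, and a linear description that is valid for arbitrary partial orders. These results describe a set that may be empty. Olaosebikan and Manlove \cite{om}, working in a more general allocation model, found in experiments that super-stable matchings become rarer as the instance grows and as ties become denser. They asked for the probability that one exists.

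In this paper we study that probability for balanced one-to-one markets, in the generality of Hu and Garg's linear description. Let $|A|=|B|=n$. Every agent $v$ has a partially ordered set $P_v$ of $n$ {\em positions}. These sets are arbitrary and may differ from agent to agent. The other side is placed in $P_v$ by a uniformly random bijection, and every pair is an edge with probability $\pi\in[1/n,1]$. All these choices are independent. Let $\mathcal E$ be the event that there is a perfect super-stable matching. For complete lists, that is $\pi=1$, every super-stable matching is perfect.

We compare the market with a model in which agents do not interact. Give every position an independent uniform {\em mark} in $[0,1]$, and let the {\em sample} $S_v(r)$ consist of the positions of $P_v$ with mark at most $r$. Define
\[
\T=\Big\{\sigma\in[\pi/n,1]:\ \text{every } S_w(\sigma),\ w\in B, \text{ and every } S_a\Big(\frac{\pi}{n\sigma}\Big),\ a\in A, \text{ has a greatest element}\Big\}.
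\]
An empty sample has no greatest element. Our main result, Theorem \ref{thm:main}, implies that for fixed $0<\nu<1/2$,
\begin{equation}\label{eq:main}
\big|\Pr(\mathcal E)-\Pr(\T\ne\emptyset)\big|\le \Pr\big(\T\cap(n^{-\nu},1]\neq\emptyset\big)+o(1),
\end{equation}
uniformly over $\pi$ and over all the partial orders. The right side is always $o(1)$ when $\pi\le n^{-\nu}$. For denser graphs we do not know whether its first term can be dropped in general. We are free to exchange the two sides, and the term causes no loss in any of our applications.

The first application is a criterion that holds for all orders and all $\pi\ge1/n$. Let $\lambda^*$ be the expected number of samples without a greatest element, minimised over $\sigma$. This number is given by an explicit sum. Then $\Pr(\mathcal E)\to1$ if $\lambda^*\to0$, and $\Pr(\mathcal E)\to0$ if $\lambda^*\ge7\log\log n$.

The second application concerns the random ties of Gent and Prosser \cite{gp}, with complete lists. Consecutive entries are tied with probability $p$ in the men's lists and $q$ in the women's lists. A super-stable matching is likely if $\sqrt{npq}+(p+q)\log n$ tends to zero, and unlikely if it tends to infinity. For $p=q=c/\sqrt n$ the probability converges to the probability that a certain Poisson process of intervals fails to cover the half-line. In this case every super-stable matching is likely to give both sides an average rank of order $\sqrt n$, whereas for strict lists the average rank in a stable matching ranges from $\log n$ to $n/\log n$ \cite{pittel92}.

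We also ask how precise preferences must be when lists are complete. If utilities are uniform in $[0,1]$ and differences up to $\Delta$ cannot be perceived, the threshold is $\Delta=n^{-3/2}$. If agents report grades, then $(\frac12+o(1))\sqrt n\log n$ grades are necessary and sufficient, and no partial order of smaller height does better.

The proof couples the proposal algorithm with the samples. The difficulty is that a single agent can destroy every super-stable matching, so it is not enough to describe a typical agent. Our coupling makes the marks exactly independent and is accurate for all $2n$ agents at once. It reveals in advance roughly when each position of each woman will be filled, but keeps the exact times hidden. The lifetime of a proposal is then almost known when it is made, while the next proposal is still random.

\subsection{Related Works}
The closest work is by Pittel \cite{pittel19}, who took each preference order to be an intersection of several random linear orders. By estimating the expected number of super-stable matchings, he showed that they are extremely unlikely when both sides use at least two orders. We know of no earlier threshold or limit law for super-stability with random ties. Algorithms for partially ordered preferences appear in \cite{rastegari,cj}, and Aziz et al. \cite{aziz} use them to find matchings that are certainly stable under uncertain preferences.

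For strict lists, Wilson \cite{wilson} and Knuth, Motwani and Pittel \cite{kmp} analysed proposal algorithms by deferring random decisions, as we do. Pittel \cite{pittel92} proved that the average ranks of the two sides in a stable matching have product close to $n$. This law of the hyperbola lies behind the relation between the two densities in $\T$. Perfect stable matchings in sparse strict markets were studied in \cite{kmq,ps,pittel24}. Potukuchi and Singh \cite{ps} found the sharp threshold $\pi=\log^2n/n$ by asking whether every woman receives a proposal before some man exhausts his list. For linear orders, the condition $\T\ne\emptyset$ expresses the same race.

\section{Preliminaries}
This section fixes notation and recalls the proposal algorithm. Logarithms are natural, we ignore rounding, and all estimates are uniform over the orders and over $\pi\in[1/n,1]$. An event holds {\em with high probability} (whp) if it fails with probability $o(1)$, and {\em with overwhelming probability} (wop) if it fails with probability $n^{-\omega(1)}$. We take intersections of polynomially many wop events without comment. Besides the usual Chernoff bounds we use the following version.

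\begin{lem}\cite{freedman}\label{lem:chernoff}
Consider a sequence of events adapted to a filtration. Let $X$ be the number that occur, let $Y$ be the sum of their conditional probabilities given the past, and let $b$ be deterministic. Wop, $Y\le b$ implies $X\le\frac32b+\log^2n$. If $b\ge\log^2n$, then wop $Y\ge b$ implies $X\ge b/2$.
\end{lem}

For $x\in P_v$, let $H(x)$ be the set of positions other than $x$ that are not below $x$, and let $h(x)=|H(x)|$. Then $x$ is the greatest element of a set $S$ if and only if $x\in S$ and $S\cap H(x)=\emptyset$. So $S_v(r)$ has a greatest element with probability
\[
g_v(r)=\sum_{x\in P_v}r(1-r)^{h(x)}.
\]
Put $\alpha_v=1-g_v$ and $\bar g=\frac1n\sum_{w\in B}g_w$. We always write $\rho=\pi/(n\sigma)$, and we define
\[
\lambda(\sigma)=\sum_{a\in A}\alpha_a(\rho)+\sum_{w\in B}\alpha_w(\sigma),\qquad \lambda^*=\min_{\pi/n\le\sigma\le1}\lambda(\sigma).
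\]

\begin{lem}\label{lem:top}
At most $K+1$ positions of $P_v$ have $h(x)\le K$. For given $r$, wop every $x$ with $H(x)\cap S_v(r)=\emptyset$ has $h(x)\le\log^2n/r$.
\end{lem}
\begin{proof}
If $x$ is minimal among the positions with $h\le K$, then all the others lie in $H(x)$. The second statement fails with probability at most $ne^{-\log^2n}$.
\end{proof}

Algorithm \ref{alg} is a sequential form of Irving's algorithm \cite{irving} for partial orders (see also \cite{rastegari}). Let $R_w\subseteq P_w$ be the set of positions of the men who have proposed to $w$. A proposal to $w$ is {\em held} while its position is the greatest element of $R_w$. A proposal that is not held is never held later. A position that a man has examined is {\em held} if it produced a proposal that is held, and {\em dead} otherwise. An unexamined position is {\em open} if all positions above it are dead.

\begin{algorithm}[ht]
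{\bf while} some man has an open position {\bf do}\\
\h choose such a man $a$ and such a position $x$ by a fixed rule\\
\h examine $x$: if the woman $w$ in position $x$ is adjacent to $a$, then $a$ proposes to $w$\\
{\bf end while}\\
{\bf succeed} if the held proposals form a perfect matching
\caption{Finding a perfect super-stable matching}\label{alg}
\end{algorithm}

\begin{lem}\label{lem:alg}
(i) At the end of the run, every unexamined position is below a held position. If every man then has a position that is not dead, the run succeeds.\\
(ii) Let $M$ be super-stable. A woman $w$ strictly prefers $M(w)$ to every other man who proposes to her. A man whose partner in $M$ has position $x$ examines only positions in $H(x)\cup\{x\}$.\\
(iii) The run succeeds if and only if $\mathcal E$ occurs.
\end{lem}
\begin{proof}
(i) A maximal unexamined position is not open, so it is below a held one. Thus a man with a position that is not dead has a held position. Each woman holds at most one proposal, so if all $n$ men have one, the held proposals form a perfect matching.

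(ii) We use induction on the proposals. If the first statement holds so far, no position of a partner in $M$ is dead. Hence when $a$ proposes to $w$, he does not strictly prefer a partner in $M$ to her. As $(a,w)$ does not block $M$, either $M(w)=a$ or $w$ strictly prefers $M(w)$ to $a$. The second statement follows because $x$ is never dead.

(iii) Suppose that the run succeeds. For an examined edge outside the matching, the woman strictly prefers her partner. For an unexamined edge the man does, by (i). The converse follows from (i), since positions of partners in $M$ are never dead.
\end{proof}

We reveal the instance as the algorithm runs, without revealing who occupies a position that gives no edge. The run then obeys the following rule.
\begin{quote}
(D) Given the past, an examination gives a proposal with probability $\pi$. The proposal goes to a uniformly random woman $w$ among those to whom the man has not yet proposed, and takes a uniformly random position in $P_w\setminus R_w$.
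\end{quote}

In Sections \ref{sec:samples} and \ref{sec:coupling} we fix $0<\varepsilon<1/4$ and put
\[
t_0=n^{-\varepsilon},\quad m_0=\tfrac12n^{2-\varepsilon},\quad D=n^{1-\varepsilon/2},\quad \eta=n^{-\varepsilon/3},\quad\delta=n^{-\varepsilon/10},\quad\gamma=n^{-\varepsilon/20}.
\]
We use the grid $\sigma_j=e^{j\gamma}$, $\rho_j=\pi/(n\sigma_j)$. All grid indices are integers $j$ with $10/n\le\sigma_j\le t_0$.

\section{Greatest Elements of Random Samples}\label{sec:samples}
In this section we show that small errors in the densities rarely matter, even if they are chosen adversarially for each agent. Let $r\le r'$ and consider all sets $S$ with $S_v(r)\subseteq S\subseteq S_v(r')$. The agent $v$ is {\em safe} on $[r,r']$ if all these sets have a greatest element, {\em hopeless} if none has, and {\em undecided} otherwise. The point of the next lemma is that its bounds are relative to $\alpha_v$, which is typically of order $1/n$.

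\begin{lem}\label{lem:undecided}
There is an absolute constant $c_0>0$ with the following property. Let $\beta\le c_0/\log^2n$, let $0<r_0\le r\le r'\le r_1\le\min\{1/2,(1+\beta)r_0\}$, and let $s\in[r,r']$. Up to additive errors $n^{-\omega(1)}$:\\
(i) $v$ is undecided on $[r,r']$ with probability $O(\beta\log^2n)\,\alpha_v(s)$;\\
(ii) $v$ is hopeless on $[r,r']$ with probability at least $\alpha_v(s)/2$;\\
(iii) the probability that $v$ is undecided on $[r,r']$ and is safe on neither $[r_0,r]$ nor $[r',r_1]$ is $O(\beta^2\log^4n)\,\alpha_v(s)$.
\end{lem}
\begin{proof}
We first prove (i) and (iii) for $s=r$. Write $S=S_v(r)$ and suppose that $v$ is undecided.

Case 1: $S$ has a greatest element $x$. Some intermediate set has two distinct maximal elements $y_1,y_2$. Put $Y=\{y_1,y_2\}\setminus S$ and $T=S\cup Y$. Then $T$ has no greatest element, it has at most three maximal elements, and $Y$ consists of one or two of them. So a given $T$ allows at most six sets $Y$. For each of them,
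\[
\Pr\big(S=T\setminus Y,\ Y\subseteq S_v(r')\big)=\Big(\frac{r'-r}{r}\Big)^{|Y|}\Pr(S=T)\le\beta\Pr(S=T).
\]
Hence Case 1 has probability at most $6\beta\alpha_v(r)$. Given $S$ and $S_v(r')$, the mark of $x$ is uniform in $[0,r]$. It exceeds $r_0$ with probability at most $\beta$, and otherwise $v$ is safe on $[r_0,r]$.

Case 2: $S$ has no greatest element. Some intermediate set has a greatest element $x$. The mark of $x$ lies in $(r,r']$ and $H(x)\cap S=\emptyset$. By Lemma \ref{lem:top} we may assume that $h(x)\le K=\log^2n/r$, which leaves at most $K+1$ candidates for $x$. Given $S$, the positions outside $S$ belong to $S_v(r_1)$ independently, with probability at most $2\beta r$. So Case 2 has probability at most $2\beta r(K+1)\alpha_v(r)$. The agent is safe on $[r',r_1]$ unless $H(x)$ meets $S_v(r_1)$. For each candidate $x$, this costs a further factor of at most $2\beta rK$.

This proves (i) and (iii) for $s=r$. The difference $|\alpha_v(s)-\alpha_v(r)|$ is at most the probability that $v$ is undecided. For small $c_0$ we get $\alpha_v(r)\le2\alpha_v(s)+n^{-\omega(1)}$, so (i) and (iii) hold for every $s$. Finally, if $S_v(s)$ has no greatest element then $v$ is hopeless or undecided, so (ii) follows from (i).
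\end{proof}

The {\em window} $W_j$ is the interval $[\sigma_j,\sigma_{j+12}]$ for a woman and $[\rho_{j+12},\rho_j]$ for a man.

\begin{lem}\label{lem:window}
Whp the following hold for all $j$.\\
(i) If no woman is hopeless on $W_j$, then $\bar g(\sigma_l)\ge1-\delta$ for $j\le l\le j+12$.\\
(ii) If no agent is hopeless on $W_j$, then on one of $W_{j-12},W_j,W_{j+12}$ all agents are safe.
\end{lem}
\begin{proof}
We apply Lemma \ref{lem:undecided} with $\beta=O(\gamma)$ and use the independence of the agents. If $\bar g(\sigma_l)<1-\delta$, then $\sum_w\alpha_w(\sigma_l)>\delta n$, so wop some woman is hopeless on $W_j$. This proves (i). Likewise, if $\lambda(\sigma_j)>\log^2n$, then wop some agent is hopeless on $W_j$.

Now suppose that $\lambda(\sigma_j)\le\log^2n$, and let $W$ be the union of the three windows. The probability that two different agents are undecided on $W$ is $O(\gamma^2\log^8n)$. The probability that some agent is undecided on $W_j$ and safe on neither neighbouring window is $O(\gamma^2\log^6n)$. There are $O(\gamma^{-1}\log n)$ indices, so whp neither event occurs for any such $j$.

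If no agent is hopeless on $W_j$, then no agent is hopeless on $W$. So all agents but at most one are safe on $W$, and the remaining agent is safe on one of the three windows.
\end{proof}

\section{A Coupling of Proposals and Samples}\label{sec:coupling}
In this section we construct the run of Algorithm \ref{alg} and the marks on one probability space. The women's marks $V(w,y)$ are drawn first and drive the run. The men's marks $U(a,x)$ are read off from the run.

Each woman $w$ has a clock, whose value $z_w$ starts at $0$. For $0\le z\le1$ put
\[
\kappa(z)=\delta\,(z+1/n),\qquad F(z)=1-(1-\kappa(z))e^{-z}.
\]
The function $F$ is increasing and $1-e^{-z}\le F(z)\le z+\kappa(z)$. A position $y$ of $w$ is {\em ready} at clock value $z$ if $V(w,y)\le F(z)$. Each position {\em rings} once. It is {\em waiting} if it is ready and has not rung, and a waiting position rings at rate $1/\kappa(z)$ per unit of the clock. After clock value $1$, every position that has not rung does so at rate $1$. Let $Z(w,y)$ be the clock value at which $y$ rings. The pairs $(V,Z)$ of different positions are independent.

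The probability $f(z)$ that a position is waiting satisfies $f'=F'-f/\kappa$ and $f(0)=\kappa(0)$. Therefore
\begin{equation}\label{eq:wait}
f(z)=\kappa(z)e^{-z},\qquad \Pr(Z\le z)=F(z)-f(z)=1-e^{-z}.
\end{equation}
Thus, when we do not condition on the marks, the values $Z(w,y)$ are independent exponential variables of mean $1$.

When a man $a$ examines a position, we toss a coin that gives an edge with probability $\pi$. If it does, call a woman {\em eligible} if $a$ has not proposed to her. We run the clock of every eligible $w$ at speed $n/(n-|R_w|)$, with the other clocks stopped, until some position $y$ of some woman $w$ rings. Then $a$ proposes to $w$ and takes position $y$, and his own position counts as examined from that moment. Time $t$ passes only during these waits. Without conditioning on the marks, each eligible woman rings at total rate $n$, at a uniformly random unused position. So rule (D) holds and the run has the correct distribution.

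The {\em lifetime} of a position $y$ of $w$ is
\[
L(w,y)=\min\{V(w,y'):y'\in H(y)\},\qquad \min\emptyset=1 .
\]
Suppose that the examination of $x$ by $a$ gives a proposal, and let $L$ be the lifetime of the position that rings. Let $\theta$ be the conditional law of $L$ given all the women's marks, the whole past, and the time of this ring. With a fresh uniform $\zeta\in[0,1]$, put
\[
U(a,x)=\pi\big(\theta((L,1])+\zeta\,\theta(\{L\})\big).
\]
This is a randomised form of the conditional quantile transformation of Rosenblatt \cite{rosenblatt}. For every $\sigma$,
\begin{equation}\label{eq:quantile}
U(a,x)<\pi\,\theta((\sigma,1])\ \Longrightarrow\ L>\sigma\ \Longrightarrow\ U(a,x)\le\pi\,\theta((\sigma,1]).
\end{equation}
If the examination gives no edge, we take $U(a,x)$ uniform in $(\pi,1]$. Positions that are never examined get fresh uniform marks at the end. Each position is selected before its mark is produced, and the mark is uniform in $[0,1]$ given the women's marks and the past. Hence all the marks are independent and uniform.

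\subsection{Accuracy of the Coupling}
A time $t$ is {\em tame} if $t\le t_0$, the run has not ended before $t$, and no man has made more than $D$ proposals before $t$. Lemma \ref{lem:clocks} shows that the clocks nearly agree at tame times.

\begin{lem}\label{lem:clocks}
Wop, every woman has $O((nz+1)\log^2n)$ ready positions at every clock value $z\le1$, and $|z_w-t|\le\eta(t+1/n)$ for every $w$ and every tame $t$.
\end{lem}
\begin{proof}
The first statement is a Chernoff bound at the multiples of $1/n$. Positions in $R_w$ are ready, so the speed of the clock is at most $1+O(t_0\log^2n)$ while $z_w\le2t_0$. This gives the upper bound on $z_w$.

The speed is at least $1$, except during waits of men who have already proposed to $w$. Up to a tame time $t$ there are $O((nt+1)\log^2n)$ such men, and each has at most $D+1$ waits. Without conditioning on the marks, each wait is exponential with rate at least $n(n-D)$, so wop it lasts at most $n^{-2}\log^2n$. The clock is therefore stopped for a total time $O((t+1/n)(D/n)\log^4n)$, which is less than $\eta(t+1/n)$.
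\end{proof}

The next lemma is the main estimate.

\begin{lem}\label{lem:law}
Wop, for every grid point $\sigma$ and every proposal made at a tame time $t\le3\sigma/2$,
\[
\theta((\sigma,1])=\frac{\bar g(\sigma)+O(\delta)}{n\sigma}.
\]
\end{lem}
\begin{proof}
Given the women's marks, the past and the time of the ring, the position that rings is a waiting position of an eligible woman. It is chosen with probability proportional to $n/((n-|R_w|)\kappa(z_w))$. By Lemma \ref{lem:clocks} these weights agree up to a factor $1+O(\eta)$. So it suffices to estimate the fraction of these positions that have lifetime greater than $\sigma$.

Consider the polynomially many intervals $J=[z_1,z_2]$ in which $z_1\in[0,t_0]$ is a multiple of $\eta/n$ and $z_2=z_1+4\eta(z_1+1/n)$. By Lemma \ref{lem:clocks}, at a tame time all clock values lie in one such interval. If $t\le3\sigma/2$, this interval has $z_2\le2\sigma$. Fix $J$ and write $\kappa=\kappa(z_1)$. Call a position {\em inner} if it is ready at $z_1$ and $Z>z_2$, and {\em outer} if it is ready at $z_2$ and $Z\ge z_1$. While the clocks lie in $J$, inner positions are waiting and waiting positions are outer. These two properties depend only on the pair $(V,Z)$ of the position. Since $z_2-z_1=4\eta\kappa/\delta=O(\delta\kappa)$, equation (\ref{eq:wait}) shows that each has probability $(1+O(\delta))\kappa$.

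We first count all waiting positions. As $\kappa n^2\ge\delta n$, wop the numbers of inner and of outer positions are both $(1+O(\delta))\kappa n^2$. Each woman has $O(\kappa n\delta^{-1}\log^2n)$ ready positions, and at most $D$ women are ineligible. So the eligible women have
\begin{equation}\label{eq:total}
(1+O(\delta))\kappa n^2
\end{equation}
waiting positions. It also follows that a proposal at any tame time goes to any given woman with conditional probability
\begin{equation}\label{eq:single}
O\big(\log^2n/(\delta n)\big).
\end{equation}

Now fix a grid point $\sigma\ge z_2/2$, and call a position {\em long} if its lifetime exceeds $\sigma$. Put $\mu=\kappa n/\sigma$, so that $\mu\ge\delta n^{\varepsilon}$. The lifetime of a position is independent of its own pair $(V,Z)$. Hence the expected numbers of long inner and of long outer positions are both
\[
(1+O(\delta))\,\kappa\sum_{w\in B}\sum_{y\in P_w}(1-\sigma)^{h(y)}=(\bar g(\sigma)+O(\delta))\mu .
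\]
We have $F(z_2)\le3\sigma$. By Lemma \ref{lem:top} and a Chernoff bound, wop each woman has at most $10\log^2n$ long positions that are ready at $z_2$. The contributions of different women are independent, and truncating them at $10\log^2n$ changes the expectation by $n^{-\omega(1)}$. Since $\delta^2\mu\ge n^{7\varepsilon/10}$, wop both numbers equal $(\bar g(\sigma)+O(\delta))\mu$.

It remains to discard the long positions of ineligible women. Let $Q$ be the set of women with a long position that is ready at $z_2$. This set is determined by the women's marks. Its expected size is at most $F(z_2)n/\sigma\le2\mu/\delta$, so wop $|Q|\le4\mu/\delta$. By (\ref{eq:single}) and Lemma \ref{lem:chernoff}, wop each man proposes at tame times to at most
\[
O\Big(D\cdot\frac{\mu}{\delta}\cdot\frac{\log^2n}{\delta n}+\log^2n\Big)=O\big((\mu n^{-3\varepsilon/10}+1)\log^2n\big)
\]
women of $Q$. Each of them has at most $10\log^2n$ long waiting positions, which gives $O(\delta\mu)$ in total. Thus the eligible women have $(\bar g(\sigma)+O(\delta))\mu$ long waiting positions. We divide by (\ref{eq:total}).
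\end{proof}

\begin{lem}\label{lem:sandwich}
Wop the following hold for all $j$ and all tame times $t\le\sigma_{j+1}$.\\
(i) For every woman, $R_w\subseteq S_w(\sigma_{j+2})$. If $t\ge\sigma_j$, then also $S_w(\sigma_{j-1})\subseteq R_w$.\\
(ii) If $t\ge\sigma_j$, then every held position of a man $a$ lies in $S_a(\rho_{j-2})$.\\
(iii) If $\bar g(\sigma_{j+2})\ge1-\delta$, then no man $a$ has a dead position in $S_a(\rho_{j+3})$.
\end{lem}
\begin{proof}
(i) A position in $R_w$ has mark at most $F(z_w)$, and $F(z_w)\le(1+O(\delta))\sigma_{j+1}\le\sigma_{j+2}$ by Lemma \ref{lem:clocks}. A position in $S_w(\sigma_{j-1})$ is ready at clock value $(1+\delta)\sigma_{j-1}$. If $t\ge\sigma_j$, then $z_w\ge(1-2\eta)\sigma_j$. The integral of $1/\kappa$ from $(1+\delta)\sigma_{j-1}$ to $(1-2\eta)\sigma_j$ is at least $\gamma/(2\delta)$, so wop the position has rung.

(ii) By (i), a held proposal has lifetime greater than $\sigma_{j-1}$. By (\ref{eq:quantile}) and Lemma \ref{lem:law}, the man's mark is at most $(1+O(\delta))\rho_{j-1}\le\rho_{j-2}$.

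(iii) An examined position with mark at most $\rho_{j+3}<\pi$ has given a proposal. For this proposal, Lemma \ref{lem:law} gives $\pi\,\theta((\sigma_{j+2},1])\ge(1-O(\delta))\rho_{j+2}>\rho_{j+3}$. By (\ref{eq:quantile}) its lifetime exceeds $\sigma_{j+2}$, so by (i) it is held.
\end{proof}

\subsection{Number of Proposals of Algorithm \ref{alg}}
The next two lemmas deal with runs that are not tame. They use only rule (D). In their proofs we draw a uniformly random ordering of each $P_w$ in advance, and give the $k$-th proposal to $w$ the $k$-th position in this ordering.

\begin{lem}\label{lem:cap}
Wop, if the run succeeds with at most $m_0$ proposals, then no man makes more than $D$ proposals.
\end{lem}
\begin{proof}
We consider only the first $m_0$ proposals. Each of a man's first $n/2$ proposals goes to a given woman with conditional probability at most $2/n$. At most $2m_0/n$ men make more than $n/2$ proposals. By Lemma \ref{lem:chernoff}, wop every woman receives at most $6m_0/n$ proposals.

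Let $N=100m_0/n$, and fix a linear extension of each $P_w$. The {\em winner} of $w$ is the best, in this extension, of the first $N$ positions in her random ordering. Its index is uniform in $\{1,\dots,N\}$, independently for different women. So wop at most $n/10$ winners are taken by proposals.

At each proposal we also reveal whether it takes a winner. If the winner of $w$ has not been taken, then by symmetry it is her next position with conditional probability at least $1/N$. So, while at most $n/10$ winners are taken, each of a man's first $D$ proposals takes a winner with conditional probability at least $1/(2N)$. As $D/N=n^{\varepsilon/2}/50$, wop every man who makes $D$ proposals takes at least two winners. At a successful end each $R_w$ has a greatest element, and this is the winner of $w$ if it has been taken. Such a man would therefore be held twice, which is impossible.
\end{proof}

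\begin{lem}\label{lem:long}
(i) Let $m\ge n^{1+\varepsilon}$ be deterministic. Wop, if the run makes at least $m$ proposals, then every woman receives at least $m/(4n)$ proposals.\\
(ii) Wop, if the run succeeds with more than $m_0$ proposals, then the run in which women propose succeeds with at most $\pi n^{1+\varepsilon}\log^3n$ proposals.
\end{lem}
\begin{proof}
(i) If $w$ receives fewer than $m/(4n)$ proposals, then her proposers make fewer than $m/4$ proposals in all. So at least $3m/4$ proposals are made by men who have not yet proposed to $w$. Each goes to $w$ with conditional probability at least $1/n$, and Lemma \ref{lem:chernoff} gives a contradiction.

(ii) Let $M$ be a perfect super-stable matching, and let $y$ be the position of $M(w)$. By (i) and Lemma \ref{lem:alg}(ii), $H(y)$ avoids the first $m_0/(4n)=n^{1-\varepsilon}/8$ positions in the ordering of $w$. Wop this implies $h(y)\le8n^\varepsilon\log^2n$. By Lemma \ref{lem:alg} with the sides exchanged, the women's run succeeds after $O(n^{1+\varepsilon}\log^2n)$ examinations. In that run each examination gives a proposal with conditional probability $\pi\ge1/n$, and we apply Lemma \ref{lem:chernoff}.
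\end{proof}

The following theorem collects the results of this section.

\begin{thm}\label{thm:coupling}
Under the coupling, whp both of the following hold.\\
(a) If the run succeeds with $m\le m_0$ proposals, then $\T$ contains a point $(1+O(\gamma))m/n^2$.\\
(b) If $\T$ contains a point $\sigma\le t_0/2$, then the run succeeds with at most $(1+O(\gamma))n^2\sigma$ proposals.
\end{thm}
\begin{proof}
We assume the conclusions of the preceding lemmas and four more statements, which hold wop.
\begin{enumerate}
\item Some sample $S_w(100/n)$ is empty.
\item For all $j$, $\sum_w|S_w(\sigma_j)|=(1+O(\gamma))n^2\sigma_j$.
\item The first $1+\pi^{-1}nt_0\log^2n$ examinations of each man give fewer than $D$ proposals.
\item There is no $i$ such that every $S_w(\sigma_{i+9})$ has a greatest element with mark at most $\sigma_{i+3}$.
\end{enumerate}
The first three follow from Chernoff bounds. The fourth fails for a given $i$ with probability at most $e^{-6\gamma n}$, because the marks in a given sample $S_w(\sigma_{i+9})$ are uniform in $[0,\sigma_{i+9}]$.

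(a) Let the run end at time $t$. By Lemma \ref{lem:cap}, all times up to $\min\{t,t_0\}$ are tame. By Lemma \ref{lem:sandwich}(i) and statements 1 and 2, we have $50/n\le t\le2t_0/3$ and $m=(1+O(\gamma))n^2t$. Choose $j$ with $\sigma_j\le t\le\sigma_{j+1}$. Every $R_w$ has a greatest element, so no woman is hopeless on $W_{j-2}$. By Lemma \ref{lem:window}(i), $\bar g(\sigma_{j+2})\ge1-\delta$.

Let $x$ be the unique held position of a man $a$. By Lemma \ref{lem:sandwich}(iii), any other position in $S_a(\rho_{j+3})$ is unexamined, and so it is below $x$ by Lemma \ref{lem:alg}(i). Thus $S_a(\rho_{j+3})\cup\{x\}$ has a greatest element. This set is contained in $S_a(\rho_{j-2})$ by Lemma \ref{lem:sandwich}(ii). Hence no man is hopeless on $W_{j-2}$ either. By Lemma \ref{lem:window}(ii), all agents are safe on some $W_i$ with $|i-j|\le14$, and then $\sigma_i\in\T$.

(b) By statement 1, $\sigma>100/n$. No agent is hopeless on a window that contains $\sigma$. By Lemma \ref{lem:window}, all agents are safe on some $W_i$ with $\sigma_i=(1+O(\gamma))\sigma$, and $\bar g(\sigma_{i+11})\ge1-\delta$. By Lemma \ref{lem:sandwich}(iii), no position of $S_a(\rho_{i+12})$ is dead at a tame time $t\le\sigma_{i+10}$.

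Let $x_a$ be the greatest element of $S_a(\rho_{i+12})$. During these times $a$ examines only positions in $H(x_a)\cup\{x_a\}$, and $h(x_a)\le\pi^{-1}nt_0\log^2n$ by Lemma \ref{lem:top}. By statement 3, no man can be the first to exceed $D$ proposals. So the run stays tame until it ends or reaches time $\sigma_{i+10}$. If it ends by that time, it succeeds by Lemma \ref{lem:alg}(i), since no $x_a$ is dead. The bound on the number of proposals then follows from Lemma \ref{lem:sandwich}(i) and statement 2.

Suppose that the run does not end by time $\sigma_{i+10}$, and consider any time in $[\sigma_{i+2},\sigma_{i+10}]$. Every woman holds a proposal, by Lemma \ref{lem:sandwich}(i) and because she is safe. For a man $a$, let $S$ be the union of $S_a(\rho_{i+12})$ and his held positions. Then $S\subseteq S_a(\rho_i)$ by Lemma \ref{lem:sandwich}(ii), so $S$ has a greatest element. No position of $S$ is dead, while all positions above a held position are dead. So every held position is maximal in $S$, and $a$ has at most one. It follows that the held proposals form a perfect matching throughout this time interval.

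This matching cannot change during the interval. A new proposal is not held, since the man would then be held twice. The woman who receives it still holds a proposal, which must be the old one. So each woman holds the same position at times $\sigma_{i+2}$ and $\sigma_{i+10}$. By Lemma \ref{lem:sandwich}(i), this position has mark at most $\sigma_{i+3}$ and is the greatest element of $S_w(\sigma_{i+9})$. This contradicts statement 4.
\end{proof}

\section{The Probability of a Super-stable Matching}
In this section we prove the main theorem and apply it to several kinds of preferences.

\begin{thm}\label{thm:main}
Fix $0<\nu<1/2$, and let $\T^-=\T\cap(0,n^{-\nu}]$ and $\T^+=\T\setminus\T^-$. Uniformly over all partial orders $P_v$ and all $\pi\in[1/n,1]$,
\[
\Pr(\T^-\ne\emptyset)-o(1)\ \le\ \Pr(\mathcal E)\ \le\ \Pr(\T\ne\emptyset)+\Pr(\T^+\ne\emptyset)+o(1).
\]
In particular (\ref{eq:main}) holds. If $\pi\le n^{-\nu}$, then $\Pr(\mathcal E)=\Pr(\T\ne\emptyset)+o(1)$.
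\end{thm}
\begin{proof}
Take $\varepsilon=\nu/2$. By Lemma \ref{lem:alg}, $\mathcal E$ is the event that the run succeeds. The lower bound follows from Theorem \ref{thm:coupling}(b). By Theorem \ref{thm:coupling}(a), the run succeeds with at most $m_0$ proposals with probability at most $\Pr(\T\ne\emptyset)+o(1)$.

By Lemma \ref{lem:long}(ii), it remains to bound the probability that the women's run succeeds with at most $\pi n^{1+\varepsilon}\log^3n\le m_0$ proposals. Exchanging the sides exchanges $\sigma$ and $\rho$ in the definition of $\T$. So by Theorem \ref{thm:coupling}(a), applied to a separate coupling for the women's run, this probability is at most $o(1)$ plus the probability that some $\sigma\in\T$ has $\rho\le2\pi n^{\varepsilon-1}\log^3n$. Such a point satisfies $\sigma\ge n^{-\varepsilon}/(2\log^3n)>n^{-\nu}$. This proves the upper bound.

If $\pi\le n^{-\nu}$, then $\rho<1/n$ on $\T^+$. Whp some $S_a(1/n)$ is empty, and then $\T^+=\emptyset$.
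\end{proof}

\begin{cor}\label{cor:load}
For arbitrary partial orders and $\pi\in[1/n,1]$, we have $\Pr(\mathcal E)\to1$ if $\lambda^*\to0$, and $\Pr(\mathcal E)\to0$ if $\lambda^*\ge7\log\log n$.
\end{cor}
\begin{proof}
If $\lambda(\sigma)\to0$, then whp $\sigma\in\T$. One of $\sigma$ and $\rho$ is at most $n^{-1/2}$. We apply the lower bound of Theorem \ref{thm:main}, exchanging the sides if necessary.

For the second statement, note that whp both sides have an empty sample of density $10/n$, so that $\T\subseteq[10/n,\pi/10]$. Cover this range by $O(\log^3n)$ intervals whose ends have ratio $1+c_0/\log^2n$. By Lemma \ref{lem:undecided}(ii), each interval meets $\T$ with probability at most $e^{-\lambda^*/2+o(1)}$. Hence $\Pr(\T\ne\emptyset)\to0$, and the upper bound of Theorem \ref{thm:main} applies.
\end{proof}

Since Theorem \ref{thm:main} is uniform, it also holds when the orders $P_v$ are drawn at random beforehand, with all probabilities averaged over that draw. From now on lists are complete, so $\pi=1$ and $\rho\sigma=1/n$. Whp both sides have an empty sample of density $\log n/(2n)$, and therefore
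\begin{equation}\label{eq:range}
\rho,\sigma\ge\frac{\log n}{2n}\quad\text{for all }\sigma\in\T.
\end{equation}

\subsection{Preference Lists with Ties}
In the model of Gent and Prosser \cite{gp}, every agent has a uniformly random list, and consecutive entries are tied independently. Let the probability of a tie be $p$ for men and $q$ for women. The {\em rank} of a partner in position $x$ is $h(x)+1$.

For $c>0$, consider the Poisson process of open intervals $(s,t)$, $0<s<t$, with intensity
\begin{equation}\label{eq:intensity}
2c\Big(\frac{s}{t^2}+\frac1{t^3}\Big)\,ds\,dt .
\end{equation}
Let $\Phi(c)$ be the probability that these intervals do not cover $(0,\infty)$.

\begin{thm}\label{thm:ties}
Let the lists be complete, and put $\Lambda=\sqrt{npq}+(p+q)\log n$.\\
(i) If $\Lambda\to0$ then $\Pr(\mathcal E)\to1$. If $\Lambda\to\infty$ then $\Pr(\mathcal E)\to0$.\\
(ii) If $\sqrt{npq}\to c\in(0,\infty)$ and $(p+q)\log n\to0$, then $\Pr(\mathcal E)\to\Phi(c)$. Moreover
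\[
e^{-2c}\le\Phi(c)\le3c\int_0^\infty e^{-c(x+1/x)}\,dx .
\]
(iii) Let $p=q=c/\sqrt n$ with $c>0$ fixed, and let $\omega_n\to\infty$. Whp every super-stable matching gives each side an average rank between $\sqrt n/\omega_n$ and $\omega_n\sqrt n$.
\end{thm}
\begin{proof}
Number the positions along the list. A nonempty sample has no greatest element exactly when its first two positions are tied.

(i) Let $\Lambda\to0$. Averaged over the ties, $\alpha_w(\sigma)\le(1-\sigma)^n+\sigma q/(1-q)$, and similarly for men. Subject to $\rho,\sigma\ge2\log n/n$, the minimum of $n(p\rho+q\sigma)$ is $O(\Lambda)$. The minimising $\sigma$ lies in $\T$ whp, and we conclude as in Corollary \ref{cor:load}.

For the other direction, cover the range (\ref{eq:range}) by dyadic intervals $[\sigma,2\sigma]$ whose left ends lie in that range. Suppose that the first position $k$ of $S_w(2\sigma)$ is tied with $k+1$, and that both lie in $S_w(\sigma)$. Then $w$ is hopeless on the interval. This has probability at least $q\sigma/4$. In the same way a man is hopeless on $[\rho/2,\rho]$ with probability at least $p\rho/8$. Thus
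\begin{equation}\label{eq:dyadic}
\Pr\big(\T\cap[\sigma,2\sigma]\ne\emptyset\big)\le e^{-n(p\rho+q\sigma)/8}.
\end{equation}
In the range (\ref{eq:range}), the larger of $np\rho$ and $nq\sigma$ is at least $\Lambda/6$. It doubles with each step away from the point where the two are equal. So the sum of the bounds (\ref{eq:dyadic}) is at most $2\sum_{i\ge0}e^{-2^i\Lambda/48}$, which tends to zero if $\Lambda\to\infty$. We apply Theorem \ref{thm:main}.

(ii) We may assume that $p\le q$. Put $\sigma^*=\sqrt{p/(nq)}\le n^{-1/2}$ and $\rho^*=1/(n\sigma^*)$, and write $\sigma=x\sigma^*$ and $\rho=\rho^*/x$. Then $nq\sigma^*=np\rho^*\to c$. Both $\sigma^*$ and $\rho^*$ tend to zero and are of larger order than $\log n/n$. By (\ref{eq:range}) and (\ref{eq:dyadic}), the limit superior of the probability that $\T$ has a point with $x\notin[1/C,C]$ tends to zero as $C\to\infty$. In particular $\Pr(\T^+\ne\emptyset)\to0$.

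In the Poisson process, the mean number of intervals containing $[s,t]$ is $c(s^2/t+s/t^2)$. Taking $t=2s$ gives a tail bound of the same kind for the uncovered set. So it suffices to compare the two models on $[1/C,C]$ for fixed $C$. Whp no sample is empty there.

Consider a woman with marks $V_1,\dots,V_n$. The probability that, somewhere in this range, her first two sampled positions are tied but not consecutive is at most
\[
\sum_{k\ge1}(1-\sigma^*/C)^{k-1}(C\sigma^*)^2\sum_{d\ge2}q^d=O(q^2\sigma^*)=o(1/n).
\]
Outside this event, her sample lacks a greatest element exactly on the intervals
\[
I_k=\big[\max\{V_k,V_{k+1}\},\ \min_{l<k}V_l\big)
\]
for which $k$ and $k+1$ are tied. The expected number of pairs $k<k'$ for which both intervals meet the range is at most
\[
q^2\sum_{k'\ge2}\big(k'(C\sigma^*)^4+(C\sigma^*)^3\big)(1-\sigma^*/C)^{k'-3}=O\big((q\sigma^*)^2\big)=o(1/n).
\]
The interval $I_1$ occurs and meets the range with probability at most $q(C\sigma^*)^2=o(1/n)$. In the scale $x$, the ends $s<t$ of the other intervals have intensity
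\[
\sum_{k=2}^{n-1}q\cdot2s(\sigma^*)^2\cdot(k-1)\sigma^*(1-t\sigma^*)^{k-2}=(1-o(1))\,q\sigma^*\,\frac{2s}{t^2},
\]
and this intensity never exceeds $2q\sigma^*s/t^2$. The women are independent. By the Poisson limit theorem, their intervals that meet the range converge to a Poisson process with intensity $2cs/t^2$. For the men the same computation holds with $x$ replaced by $1/x$, which gives intensity $2c/t^3$. The sum is (\ref{eq:intensity}). In the limit only finitely many intervals meet $[1/C,C]$, and almost surely their ends are distinct from each other and from $1/C$ and $C$. Hence the probability of covering $[1/C,C]$ converges. Theorem \ref{thm:main} now gives $\Pr(\mathcal E)\to\Phi(c)$.

A point $x$ is uncovered with probability $e^{-c(x+1/x)}$, and $x=1$ gives the lower bound on $\Phi$. By the tail bound, almost surely all sufficiently small $x$ are covered. So if some point is uncovered, the least such point is the right end of an interval. Right ends have intensity $c+2c/x^2$. Thus $\Phi(c)\le\int_0^\infty(c+2c/x^2)e^{-c(x+1/x)}dx$, and we substitute $1/x$ for $x$ in the second term.

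(iii) We may assume that $\omega_n\le\log n$. Whp $\T$ has no point below $(n\omega_n)^{-1/2}$. By Theorem \ref{thm:coupling}(a), whp a successful run makes at least $m=n^{3/2}/(2\sqrt{\omega_n})$ proposals. By Lemma \ref{lem:alg}(ii), the men's total rank in every super-stable matching is then at least $m$.

By Lemma \ref{lem:long}(i), each woman then receives at least $m/(4n)$ proposals. Of the first $m/(4n)$ positions in her random ordering, the earliest in her list has expected index $O(\sqrt{n\omega_n})$. By Lemma \ref{lem:alg}(ii), her partner in any super-stable matching comes no later than this position. Whp all ties have length $O(\log n)$. By Markov's inequality, whp the women's average rank is at most $\omega_n\sqrt n$ in every super-stable matching. The other two bounds follow by symmetry.
\end{proof}

\subsection{Imprecise Utilities}
Suppose that every agent has independent uniform utilities in $[0,1]$ for the other side, and prefers one candidate to another only if the utility is larger by more than $\Delta$. Here incomparability need not be transitive.

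\begin{thm}
With complete lists, $\Pr(\mathcal E)\to1$ if $\Delta n^{3/2}\to0$, and $\Pr(\mathcal E)\to0$ if $\Delta n^{3/2}\to\infty$.
\end{thm}
\begin{proof}
We may assume that $\Delta\le1$. The sorted utilities of $v$ define $P_v$, and the candidates are placed in it uniformly. Among $N\ge2$ uniform utilities, the two largest differ by at most $\Delta$ with probability $1-(1-\Delta)^N$. This lies between $\frac12\min\{1,N\Delta\}$ and $N\Delta$. So the mean of $\lambda(n^{-1/2})$ is at most $2\Delta n^{3/2}+o(1)$, and the first statement follows from Theorem \ref{thm:main}.

An agent is hopeless on $[r,2r]$ if the two largest utilities in $S_v(2r)$ differ by at most $\Delta$ and both positions lie in $S_v(r)$. For $nr\ge\frac14\log n$ this has probability at least $\frac1{16}\min\{1,nr\Delta\}$. So a dyadic interval $[\sigma,2\sigma]$ with $\sigma$ in the range (\ref{eq:range}) meets $\T$ with probability at most
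\[
\exp\big(-\tfrac1{32}\min\{n,\ n^2\Delta\max\{\rho,\sigma\}\}\big).
\]
There are $O(\log n)$ such intervals. The value $\max\{\rho,\sigma\}$ is at least $n^{-1/2}$ and doubles with each step away from the middle. Hence the sum of these bounds tends to zero if $\Delta n^{3/2}\to\infty$, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{The Number of Grades}
Because Corollary \ref{cor:load} holds for all partial orders, it allows us to optimise over them. The {\em height} of a partial order is the largest number of elements in a chain. An agent who sorts the candidates into $k$ grades reports an order of height at most $k$.

\begin{thm}
Fix $0<\xi<1/2$, and let the lists be complete.\\
(i) If every $P_v$ has height at most $(\frac12-\xi)\sqrt n\log n$, then $\Pr(\mathcal E)\to0$.\\
(ii) There is a list of at most $(\frac12+\xi)\sqrt n\log n$ ties such that $\Pr(\mathcal E)\to1$ when every $P_v$ is this list.
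\end{thm}
\begin{proof}
(i) Let $k=(\frac12-\xi)\sqrt n\log n$. Divide $P_v$ into at most $k$ layers according to the length of the longest chain above a position, and number the positions layer by layer from the top. If the first two positions of a sample lie in one layer, both are maximal in the sample. Positions $i$ and $i+1$ lie in one layer for all but at most $k-1$ values of $i$. So for $r\le1/2$,
\[
\alpha_v(r)\ge(1-r)^n+\sum_{i=k}^{n-1}r^2(1-r)^{i-1}\ge\max\big\{(1-r)^n,\ r(1-r)^{k}\big\}.
\]
For any $\sigma$, apply this to the side with density $r=\min\{\rho,\sigma\}\le n^{-1/2}$. If $r\le\log n/(2n)$, then $n(1-r)^n\ge n^{1/2-o(1)}$. On $[\log n/(2n),n^{-1/2}]$ the function $nr(1-r)^k$ is log-concave, so its minimum is at an end. Its values at the ends are $(\frac12-o(1))\log n$ and $n^{\xi-o(1)}$. Hence $\lambda^*\ge\frac13\log n$ for large $n$, and Corollary \ref{cor:load} applies.

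(ii) Take $\frac{1+\xi}2\sqrt n\log n$ ties of size one, then $2\sqrt n$ ties of size $\log n$, and then one tie with all remaining positions. Let $r=n^{-1/2}$. The sample $S_v(r)$ misses all ties of size one with probability at most $n^{-(1+\xi)/2}$. Given that its first position lies in a tie of size $\log n$, it contains a second position of that tie with probability at most $r\log n$. It misses every tie before the last with probability at most $n^{-2}$. Therefore $\alpha_v(r)\le n^{-1-\xi/2}\log n+n^{-2}$, so $\lambda(n^{-1/2})\to0$ and Corollary \ref{cor:load} applies.
\end{proof}

\end{document}
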